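# Size-Independent Rank-Revealing QR Factorizations for Matrices of Bounded Bandwidth or Pathwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known bounds for rank-revealing QR (RRQR) factorizations deteriorate with the size of the matrix. We show that for band matrices the size can be replaced by a number that depends only on the bandwidth and the threshold. Let $\|A\|_2\le1$, let $A^*A$ have half-bandwidth $b$, and let $0<\rho\le1$. We present a randomized block algorithm that, in exact arithmetic, always produces a factorization with $\|R_{22}\|_2\le\rho$ and $\sigma_{\min}(R_{11})\ge\rho/(225N)$, where $N=O(b^4\rho^{-2}\log^2(2b/\rho))$. No gap in the singular values is assumed. The algorithm takes two block steps, and each pivoting decision uses only columns within distance $3N$. For fixed $b$, this distance is optimal up to the logarithmic factor. We then show that size-independent bounds hold whenever the graph of $A^*A$ has bounded pathwidth, and that they fail for trees. Consequently, a minor-closed class of graphs admits such bounds for every threshold if and only if it has bounded pathwidth.

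**Key words.** rank-revealing QR factorization, restricted pivoting, band matrix, block algorithm, volume sampling, pathwidth.

**AMS (MOS) subject classification.** 65F25, 65F50, 05C83.

## 1 Introduction

A rank-revealing QR factorization divides the columns of a matrix into a well-conditioned set and a set that nearly depends on it. For a sparse matrix one would like to make this division by looking at a few neighboring columns at a time. One would also like its quality not to decline as the matrix grows. This paper studies when these goals can be met.

We first fix the terminology. Let $A$ be a real or complex $m\times n$ matrix with singular values $\sigma_1\ge\dots\ge\sigma_n$. We append zero rows if necessary, so that $m\ge n$. The symbol $\|\cdot\|$ denotes the spectral norm, and we scale $A$ so that $\|A\|\le1$. Given a set $S$ of $k$ column indices, we move the columns $A_S$ to the front and write

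$$
AP=Q\begin{pmatrix}R_{11}&R_{12}\\0&R_{22}\end{pmatrix},\tag{1}
$$

with $R_{11}$ of order $k$. We call $S$, or the factorization, *$(\delta,\rho)$-revealing* if

$$
\sigma_{\min}(R_{11})\ge\delta\qquad\text{and}\qquad\|R_{22}\|\le\rho .\tag{2}
$$

Conditions on empty blocks are void. By interlacing, (2) implies $\sigma_k\ge\delta$ and $\sigma_{k+1}\le\rho$. Thus $k$ is the numerical rank whenever no singular value lies in $[\delta,\rho]$.

Foster [14] and Chan [8] obtained RRQR factorizations by post-processing a triangular factor, with bounds exponential in $n-k$. Hong and Pan [18] proved that some permutation approximates $\sigma_k$ and $\sigma_{k+1}$ within a factor of order $\sqrt{k(n-k)}$, and Gu and Eisenstat [17] gave an efficient algorithm with comparable bounds. Later work [9, 10, 11] has refined the algorithms, but its bounds also grow with the dimensions. For general matrices this is unavoidable, as the orthogonal projector with null vector $(1,\dots,1)^T$ shows. Restricted invertibility [6, 7] gives a dimension-free bound for $\sigma_{\min}(R_{11})$, but it does not make $R_{22}$ small.

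Pivoting within a short window was proposed by Bischof [3] and by Bischof and Hansen [4]. In [5], which is our starting point, these authors combined it with a block post-processing scheme. On staircase matrices they observed that two or three block steps sufficed, almost regardless of the rank deficiency, and that the quality was far better than their bound predicts. Related strategies are used for sparse matrices [15, 21] and for spectral projectors of band matrices [25]. We know of no published guarantee, for these or any other strategies, that gives both inequalities in (2) independently of $n$ for all band matrices.

We prove three results.

1. Suppose that $A^*A$ has half-bandwidth $b$. For every $\rho\in(0,1]$, two block steps of local pivoting give a $(\rho/(225N),\rho)$-revealing factorization, where $N=O(b^4\rho^{-2}\log^2(2b/\rho))$ (Theorem 6). All singular values are then approximated within a factor $O(N)$ (Corollary 7).

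2. Define the *column graph* of $A$ by joining two columns when they are not orthogonal. If it has pathwidth $p$, then (2) is attainable with $\delta$ depending only on $p$ and $\rho$ (Theorem 8). Among minor-closed classes of graphs, those of bounded pathwidth are the only ones with such a guarantee (Theorem 10).

3. Already for $b=1$, an always-correct local rule that attains (2) with any size-independent $\delta>0$ must look at least $1/(8\rho^2)-1$ columns away (Theorem 11).

These are theoretical results. The constants are large, arithmetic is exact, and the bounds improve on the general ones only when $n$ is much larger than $N$. Our algorithm is also different from that of [5].

We choose columns by volume sampling [13], in the variant with a scale parameter [12], and use moment estimates of the kind found in [2]. The main new ingredient is that, for a band matrix, the inverse Gram matrix of the sampled columns decays away from the diagonal. Its proof adapts the exponential weighting argument of McBryan and Spencer [20] and Koma and Tasaki [19]. Related fluctuation arguments appear in [16, 24].

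Section 2 contains the sampling estimates. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 treats bounded pathwidth, Section 6 gives the lower bounds, and Section 7 lists what remains open.

## 2 Deriving Local Pivots from Volume Sampling

In this section we study a random principal submatrix of a positive semidefinite matrix $K$ with finite index set $J$. We write $K_S$ for a principal submatrix, $K_{S,D}$ for a general one, and $S+j$ and $S-i$ for adding and removing an index. An empty determinant equals one.

Suppose that $K_S$ is nonsingular, and let $D=J\setminus S$. Define

$$
M=K_S^{-1},\qquad X=MK_{S,D},\qquad C=K_D-K_{D,S}X,
$$

$$
T=\begin{pmatrix}-M&X\\X^*&C\end{pmatrix},\qquad V=\begin{pmatrix}M&-X\\0&I\end{pmatrix}.
$$

We regard $T$ and $V$ as indexed by $J$, and call these five matrices the *matrices of $(K,S)$*. Direct multiplication gives

$$
KV=\begin{pmatrix}I&0\\X^*&C\end{pmatrix},\qquad V^*KV=\begin{pmatrix}M&0\\0&C\end{pmatrix}.\tag{3}
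$$

For $i\in S$ and $j\in D$ we have the standard identities (cf. [17, Lemma 3.1])

$$
M_{ii}=\frac{\det K_{S-i}}{\det K_S},\qquad C_{jj}=\frac{\det K_{S+j}}{\det K_S},\qquad |X_{ij}|^2+M_{ii}C_{jj}=\frac{\det K_{S-i+j}}{\det K_S}.\tag{4}
$$

For any distinct $i,j\in J$, Cramer's rule and the determinant formula for Schur complements give

$$
|T_{ij}|=\frac{|\det K_{U+i,U+j}|}{\det K_S},\qquad U=S\setminus\{i,j\}.\tag{5}
$$

*Volume sampling from $K$* chooses $S\subseteq J$ with probability $\det K_S/\det(I+K)$. We also need the case where some indices have already been decided.

**Lemma 1** *Partition $J=J_0\cup J_1$, let $u=|J_1|$, and put*

$$
K'=K_{J_0}-K_{J_0,J_1}(I+K_{J_1})^{-1}K_{J_1,J_0}.
$$

*Let $S_0\subseteq J_0$ be such that $K'_{S_0}$ is nonsingular, and let $M',X',C'$ be the matrices of $(K',S_0)$. Choose $S=S_0\cup S_1$, with $S_1\subseteq J_1$, with probability proportional to $\det K_S$. Then*

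$$
\mathbf E\operatorname{tr}M\le\operatorname{tr}M'+u,\qquad \mathbf E\operatorname{tr}C\le\operatorname{tr}C'+u,
$$

$$
\mathbf E\|X\|_F^2\le\|X'\|_F^2+(\operatorname{tr}M'+u)(\operatorname{tr}C'+u).
$$

*In particular, if $J_0$ is empty, the three bounds are $u$, $u$ and $u^2$.*

**Proof.** For $S'\subseteq J_0$, expansion along the diagonal gives

$$
\sum_{S_1\subseteq J_1}\det K_{S'\cup S_1}=\det\bigl(K_{S'\cup J_1}+(0\oplus I_{J_1})\bigr)=\det(I+K_{J_1})\det K'_{S'}.
$$

Consider one of the maps $S\mapsto S-i$, $S\mapsto S+j$, $S\mapsto S-i+j$, with $i$ and $j$ fixed. It is injective on the sets to which it applies, and all its images have the same intersection $S'$ with $J_0$. Hence the expectation of the corresponding ratio in (4), taken as zero when the map does not apply, is at most $\det K'_{S'}/\det K'_{S_0}$.

Now apply (4) to $K'$. The expectation of $M_{ii}$ is at most $M'_{ii}$ if $i\in J_0$, and at most $1$ if $i\in J_1$. The same holds for $C_{jj}$. The expectation of $|X_{ij}|^2$ is at most

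- $1$ if $i,j\in J_1$;
- $M'_{ii}$ if only $i$ lies in $J_0$;
- $C'_{jj}$ if only $j$ lies in $J_0$;
- $|X'_{ij}|^2+M'_{ii}C'_{jj}$ if both lie in $J_0$.

Summation gives the three bounds. □

The next lemma will allow us to neglect weak couplings.

**Lemma 2** *Let $E$ be Hermitian with $\|E\|\|V\|\le1/2$. Then $(K+E)_S$ is nonsingular, and the matrix $\tilde T$ of $(K+E,S)$ satisfies $\|\tilde T-T\|\le2\|V\|^2\|E\|$.*

**Proof.** Nonsingularity follows from $\|M\|\le\|V\|$. If $x=Vz$ and $y=Kx$, then $z=(y_S,x_D)$ and $Tz=(-x_S,y_D)$. Use tildes for the corresponding quantities of $K+E$. Then

$$
x^*E\tilde x=x^*\tilde y-y^*\tilde x=z^*(\tilde T-T)\tilde z,
$$

so $\tilde T-T=V^*E\tilde V$. Since $\|\tilde V\|\le\|V\|+\|\tilde T-T\|$, the bound follows. □

We now come to the decay estimate. Its exponent is linear in $\tau$, which is essential: with $\tau^2$ in its place, our bound for $R_{22}$ would not tend to zero with $\tau$.

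**Lemma 3** *Let $K$ be positive semidefinite of order $N$, with half-bandwidth at most $b$, where $b\ge1$. Let $\|K\|\le\tau^{-2}$ with $0<\tau\le1$. For $i\ne j$ put*

$$
\Gamma_{ij}=\frac1{\det(I+K)}\sum_{U\subseteq J\setminus\{i,j\}}|\det K_{U+i,U+j}|.
$$

*Then*

$$
\Gamma_{ij}\le\exp\Bigl(-\frac{\tau(i-j)^2}{16\,b^2N}\Bigr).\tag{6}
$$

*Moreover, $|((I+K)^{-1})_{ij}|\le\Gamma_{ij}$, and $\mathbf E|T_{ij}|\le4\Gamma_{ij}$ under volume sampling from $K$.*

**Proof.** The bound for $(I+K)^{-1}$ follows by expanding the cofactor along the diagonal entries of $I$. The bound for $T$ follows from (5), because each $U$ arises from at most four sets $S$.

To prove (6), write $K=B^*B$ with $B$ upper triangular of bandwidth $b$. If $K$ is singular, take a limit of Cholesky factors of $K+\epsilon I$. Define

$$
h=\operatorname{diag}(1,\dots,N),\qquad B(t)=e^{-th}Be^{th},\qquad\phi(t)=\log\det\bigl(I+B(t)^*B(t)\bigr).
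$$

The matrix $B(t)$ is a polynomial of degree at most $b$ in $e^t$, and its norm equals $\|B\|\le1/\tau$ for imaginary $t$. By the maximum principle, $\|B(t)\|\le e^{b|\operatorname{Re}t|}/\tau$ for all complex $t$. Cauchy's estimate on a circle of radius $1/b$ then gives

$$
\|hB(t)-B(t)h\|=\|B'(t)\|\le4b/\tau\qquad\text{for real }|t|\le1/(8b).\tag{7}
$$

From now on $t$ is real and in this range. Let $H=h\oplus h$ and

$$
F(t)=e^{-tH}\begin{pmatrix}B\\I\end{pmatrix}=\begin{pmatrix}B(t)\\I\end{pmatrix}e^{-th},
$$

and let $\Pi$ be the orthogonal projector onto the range of $F(t)$. Since $\log\det F^*F=\phi(t)-2t\operatorname{tr}h$, two differentiations give

$$
\phi''(t)=4\bigl(\operatorname{tr}\Pi H^2-\operatorname{tr}\Pi H\Pi H\bigr)=4\|(I-\Pi)H\Pi\|_F^2 .
$$

For any diagonal matrix $d$ and any vector $x$,

$$
(d\oplus d)\begin{pmatrix}B(t)x\\x\end{pmatrix}=\begin{pmatrix}B(t)\,dx\\dx\end{pmatrix}+\begin{pmatrix}(dB(t)-B(t)d)x\\0\end{pmatrix}.
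$$

The first vector on the right lies in the range of $\Pi$. Hence the norm and the rank of $(I-\Pi)(d\oplus d)\Pi$ are at most those of $dB(t)-B(t)d$. Taking $d=h$ and using (7), we obtain $\|(I-\Pi)H\Pi\|\le4b/\tau$.

Next write $h=I+\sum_{q=1}^{N-1}d_q$, where $d_q$ is the projector onto the coordinates beyond $q$. The commutator of $d_q$ with $B(t)$ is confined to one $b\times b$ block. Thus $(I-\Pi)(d_q\oplus d_q)\Pi$ has rank at most $b$. Its norm is at most $1/2$, because subtracting $I/2$ from the middle factor does not change it. The singular values of $(I-\Pi)H\Pi$ therefore sum to at most $Nb/2$.

A squared Frobenius norm is at most the largest singular value times the sum of the singular values. So $\phi''\le8b^2N/\tau$, and

$$
\tfrac12\bigl(\phi(t)+\phi(-t)\bigr)-\phi(0)\le4b^2Nt^2/\tau .\tag{8}
$$

Finally, $B(t)^*B(-t)=e^{th}Ke^{-th}$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give

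$$
e^{t(i-j)}|\det K_{U+i,U+j}|\le\det\bigl[(B(t)^*B(t))_{U+i}\bigr]^{1/2}\det\bigl[(B(-t)^*B(-t))_{U+j}\bigr]^{1/2}.
$$

Sum over $U$, apply Cauchy–Schwarz once more, and use (8). The result is

$$
\Gamma_{ij}\le\exp\bigl(-t(i-j)+4b^2Nt^2/\tau\bigr).
$$

The choice $t=\tau(i-j)/(8b^2N)$ is admissible and yields (6). □

## 3 A Block Algorithm for Band Matrices

Assume now that $\|A\|\le1$ and that columns more than $b$ apart are orthogonal, where $b\ge1$. This holds, for example, if the nonzeros of each row lie within $b+1$ consecutive columns.

Given $\rho\in(0,1]$, let $N$ be the least positive multiple of $4$ with $\sqrt N\ge46080\,b^2\rho^{-1}\ln N$. Then

$$
N=O\bigl(b^4\rho^{-2}\log^2(2b/\rho)\bigr).\tag{9}
$$

Put

$$
\tau=\frac{\rho}{15\sqrt N},\qquad L=\frac{A^*A}{\tau^2},\qquad\lambda=\tau^{-2}.
$$

These choices give $\tau N\ge3072\,b^2\ln N$. In particular, $b\le N/3072$ and $\|L\|\le\lambda\le(N/3072)^2$. In Lemma 3 we obtain

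$$
\Gamma_{ij}\le N^{-12}\qquad\text{whenever }|i-j|\ge N/4.\tag{10}
$$

To avoid special cases at the ends, we extend $A$ by zero columns on both sides. Such columns are never selected. Divide the indices into *windows* $I_w=\{wN+1,\dots,(w+1)N\}$, and let $L_{wv}$ be the corresponding blocks of $L$. For adjacent windows define

$$
G_{wv}=L_{wv}(I+L_{vv})^{-1}L_{vw}.
$$

This matrix is supported on the $b$ indices of $I_w$ nearest to $I_v$. By the proof of Lemma 1, subtracting it accounts for a neighbor $I_v$ that has not yet been decided.

For odd $w$ let

$$
K^{(w)}=L_{ww}-G_{w,w-1}-G_{w,w+1}.
$$

For even $v$ let $\Omega_v=I_{v-1}\cup I_v\cup I_{v+1}$ and

$$
K^{(v)}=L_{\Omega_v}-(G_{v-1,v-2}\oplus0\oplus G_{v+1,v+2}).
$$

Each of these matrices is a Schur complement of a positive semidefinite matrix, and it is bounded above by a principal submatrix of $L$. It is therefore positive semidefinite with norm at most $\lambda$. Its half-bandwidth is at most $b$.

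The algorithm is shown in Figure 1. The first block step selects columns in the odd windows so that the two ends of each such window hardly interact. The second step can then treat the even windows separately.

> 1. **for** all odd $w$, in parallel, **repeat**
> 2. &emsp; Draw $S_w\subseteq I_w$ by volume sampling from $K^{(w)}$.
> 3. &emsp; Form the matrices $M,X,C,T$ of $(K^{(w)},S_w)$.
> 4. **until** $\operatorname{tr}M\le8N$, $\operatorname{tr}C\le8N$, $\|X\|_F^2\le8N^2$, and $|T_{ij}|\le N^{-9}$ for all $|i-j|\ge N/4$.
> 5. **for** all even $v$, in parallel, **repeat**
> 6. &emsp; Draw $S_v\subseteq I_v$ with probability proportional to $\det K^{(v)}_{S'}$, where $S'=S_{v-1}\cup S_v\cup S_{v+1}$.
> 7. &emsp; Form the matrices $M,X,C$ of $(K^{(v)},S')$.
> 8. **until** $\operatorname{tr}M\le100N$, $\operatorname{tr}C\le100N$, and $\|X\|_F\le50N$.
> 9. Return $S=\bigcup_wS_w$.

Figure 1: The two-step block algorithm.

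Step 6 is volume sampling from the Schur complement on $I_v$ obtained by eliminating $S_{v-1}\cup S_{v+1}$. A volume sample of order $N$ can be drawn in $O(N^3)$ operations [22], so each trial costs $O(N^3)$.

The set $S_w$ depends only on the five windows centered at $I_w$ and on the random numbers used there. If the selected columns keep their original order, then $R_{11}$ is the Cholesky factor of a band matrix and has bandwidth at most $b$.

## 4 Analysis of the Block Algorithm

We must show that the tests in Figure 1 are passed quickly, and that these local tests imply bounds for the whole matrix.

**Lemma 4** *Each trial in steps 2–4 succeeds with probability at least $1/2$. For any accepted sets in the odd windows, the distribution in step 6 is well defined, and each trial in steps 6–8 succeeds with probability at least $1/2$.*

**Proof.** By Lemma 1 and Markov's inequality, each of the first three tests in step 4 fails with probability at most $1/8$. By Lemma 3 and (10), the fourth fails with probability at most $4N^2N^{-12}/N^{-9}\le1/8$.

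For even $v$, apply Lemma 1 to $K^{(v)}$ with $J_1=I_v$ and $S_0=S_{v-1}\cup S_{v+1}$. Here

$$
K'=(K^{(v-1)}\oplus K^{(v+1)})+E,
$$

where the only nonzero blocks of $E$ are $-L_{v-1,v}(I+L_{vv})^{-1}L_{v,v+1}$ and its adjoint. This product involves only an off-diagonal $b\times b$ corner of $(I+L_{vv})^{-1}$. Lemma 3 and (10) give $\|E\|\le\lambda^2bN^{-12}\le N^{-7}$.

By step 4, the matrix $V$ of $(K^{(v-1)}\oplus K^{(v+1)},S_0)$ has norm at most $12N$. Lemma 2 shows that $K'_{S_0}$ is nonsingular, and that adding $E$ changes $T$ by at most $288N^{-5}$ in norm. Consequently,

$$
\operatorname{tr}M'\le17N,\qquad\operatorname{tr}C'\le17N,\qquad\|X'\|_F^2\le17N^2 .
$$

Lemma 1 now bounds the expectations of $\operatorname{tr}M$, $\operatorname{tr}C$ and $\|X\|_F^2$ in step 7 by $18N$, $18N$ and $341N^2$. The probability of failure is at most $0.18+0.18+341/2500<1/2$. □

For even $v$, let $\Theta_v$ consist of $I_v$ and the nearer halves of its two neighbors. These sets partition the indices. Let $V^{(v)}$ be the matrix $V$ of $(K^{(v)},S\cap\Omega_v)$, and let $Z_v$ consist of its columns $z_j$ with $j\in\Theta_v$. We extend $Z_v$ and $K^{(v)}$ by zeros outside $\Omega_v$. The vector $z_j$ is supported on $(S\cap\Omega_v)\cup\{j\}$, and step 8 gives

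$$
\|z_j\|\le100N,\qquad\|Z_v\|\le151N.
$$

The next lemma shows that these locally computed vectors behave as if they had been computed from $L$.

**Lemma 5** *The matrix $\Delta_v=(L-K^{(v)})Z_v$ satisfies $\|\Delta_v\|\le N^{-2}$. Its nonzero rows lie within distance $b$ of $\Omega_v$.*

**Proof.** The second statement follows from the band structure. Let $\partial$ consist of the first $b$ and the last $b$ indices of $\Omega_v$. The columns of $L-K^{(v)}$ indexed by $\Omega_v\setminus\partial$ vanish, so only the rows of $Z_v$ in $\partial$ contribute to $\Delta_v$. We claim that

$$
|z_j(i)|\le N^{-5}\qquad(i\in\partial,\ j\in\Theta_v).\tag{11}
$$

By symmetry, assume that $i$ is among the first $b$ indices of $I_w$, where $w=v-1$. We may assume $i\in S$, since otherwise $z_j(i)=0$. Let $z'$ and $z''$ be the restrictions of $z_j$ to $I_w$ and $I_v$. The restriction of $K^{(v)}z_j$ to $I_w$ is

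$$
K^{(w)}z'+g,\qquad g=G_{wv}z'+L_{wv}z''.
$$

The vector $g$ is supported on the last $b$ indices of $I_w$, and $\|g\|\le200\lambda N$.

By (3), the restriction of $K^{(v)}z_j$ to $S_w$ is $e_j$ if $j\in S_w$, and zero otherwise. Also, $z_j(j)=1$ if $j\notin S$. Solving for the entries of $z'$ in $S_w$, with $M$ and $T$ now the matrices of $(K^{(w)},S_w)$, we find

$$
z_j(i)=-T_{ij}-\sum_{l\in S_w}M_{il}g_l ,
$$

where the first term is absent if $j\notin I_w$. Both $j$ and the support of $g$ are at distance at least $N/4$ from $i$. The last test in step 4 therefore gives

$$
|z_j(i)|\le N^{-9}(1+200\sqrt b\,\lambda N)\le N^{-5},
$$

which proves (11).

The rows of $Z_v$ in $\partial$ thus form a matrix of norm at most $\sqrt{4bN}\,N^{-5}\le N^{-4}$. Both $L$ and $K^{(v)}$ lie between $0$ and $\lambda I$, so $\|L-K^{(v)}\|\le\lambda\le N^2$. The lemma follows. □

We can now state the result for band matrices.

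**Theorem 6** *Let $\|A\|\le1$, let $A^*A$ have half-bandwidth at most $b$, where $b\ge1$, and let $0<\rho\le1$. With $N$ as in Section 3, the algorithm of Figure 1 terminates with probability one, and its output always satisfies*

$$
\sigma_{\min}(R_{11})\ge\frac{\rho}{225N},\qquad\|R_{22}\|\le\rho,\qquad\|R_{11}^{-1}R_{12}\|\le300N.\tag{12}
$$

*It also yields an $n\times(n-k)$ matrix $W$ of approximate nullvectors with $\|AW\|\le\rho$. The rows of $W$ outside $S$ form an identity matrix, and each column is supported on $3N$ consecutive indices.*

*Given the band of $A^*A$, the expected cost of finding $S$ is $O((n+N)N^2)$ arithmetic operations. Whether $j\in S$ depends only on the columns within distance $3N$ of $j$ and on the random numbers used there.*

**Proof.** The claims about termination, cost and locality follow from Lemma 4 and Section 3.

By (3), $Z_v^*K^{(v)}Z_v$ is a principal submatrix of $M\oplus C$, with $M$ and $C$ from step 7. Hence Lemma 5 gives

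$$
\tau^{-2}\|AZ_v\|^2=\|Z_v^*LZ_v\|\le100N+151N\cdot N^{-2}\le101N .
$$

Divide the even integers into two classes modulo $4$. Two sets $\Omega_v$ in the same class are separated by a whole window. Within one class, the matrices $AZ_v$ therefore have mutually orthogonal ranges. So do the matrices $\Delta_v$, and so do the matrices $Z_v$. Placing all the matrices of one such family side by side gives a norm at most $\sqrt2$ times the largest individual norm. The same is true for submatrices of the $Z_v$ and the $\Delta_v$.

Let $Y$ have the columns $z_j$ with $j\in S$. Let $W$ have the columns $z_j$ with $j\in D=\{1,\dots,n\}\setminus S$. We obtain

$$
\|AY\|,\ \|AW\|\le\tau\sqrt{202N}\le\rho .
$$

The matrix $W$ has the stated structure. Its rows in $S$ form a matrix $W_S$ with $\|W_S\|\le50\sqrt2\,N$.

By (3) and Lemma 5, $A_S^*AY=\tau^2(I+\Delta)$ with $\|\Delta\|\le\sqrt2N^{-2}$. For every vector $x$,

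$$
\|AY\|\,\|A_Sx\|\ge\tau^2\|(I+\Delta)^*x\|\ge\tau^2(1-\sqrt2N^{-2})\|x\|.
$$

Thus $\sigma_{\min}(A_S)\ge\tau/(15\sqrt N)=\rho/(225N)$.

Since $AW=A_D+A_SW_S$, projection onto the orthogonal complement of the range of $A_S$ gives $\|R_{22}\|\le\|AW\|\le\rho$. Finally,

$$
R_{11}^{-1}R_{12}=A_S^+A_D=A_S^+AW-W_S ,
$$

and this has norm at most $225N+50\sqrt2\,N\le300N$. □

The bounds (12) control the entire spectrum, by an argument of Gu and Eisenstat [17].

**Corollary 7** *The factorization in Theorem 6 satisfies*

$$
\sigma_i(R_{11})\ge\sigma_i/f\quad(1\le i\le k),\qquad\sigma_j(R_{22})\le f\sigma_{k+j}\quad(1\le j\le n-k),\tag{13}
$$

*with $f=376N$. In particular, let $\sigma_1=1$ and $\sigma_r>0$, and take $\rho=\sigma_r/2$. If $\sigma_{r+1}<\sigma_r/(450N)$, then $k=r$, and (13) holds with*

$$
f=O\bigl(b^4\kappa^2\log^2(2b\kappa)\bigr),\qquad\kappa=\sigma_1/\sigma_r .
$$

**Proof.** Let $R$ be the triangular factor, $X=R_{11}^{-1}R_{12}$ and $a=225N$. Then $\|R_{22}\|\le a\,\sigma_{\min}(R_{11})$, and

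$$
R=\begin{pmatrix}R_{11}&0\\0&R_{22}/a\end{pmatrix}\begin{pmatrix}I&X\\0&aI\end{pmatrix},\qquad\begin{pmatrix}aR_{11}&0\\0&R_{22}\end{pmatrix}=R\begin{pmatrix}aI&-X\\0&I\end{pmatrix}.
$$

In both block diagonal matrices, the $k$ largest singular values come from the first block. Both right-hand factors have norm at most $(1+a^2+\|X\|^2)^{1/2}\le376N$. This proves (13).

For the last claim, $\sigma_{k+1}\le\rho<\sigma_r$ gives $k\ge r$, and $\sigma_k\ge\rho/(225N)>\sigma_{r+1}$ gives $k\le r$. □

## 5 Matrices of Bounded Pathwidth

A *path decomposition* of a graph is a sequence of vertex sets, called bags, with two properties: every edge lies in some bag, and the bags containing any given vertex form a nonempty interval. The *pathwidth* is the least $p$ for which there is a decomposition with bags of at most $p+1$ vertices.

Column graphs of bounded pathwidth include those of band matrices, periodic band matrices, and band matrices bordered by a bounded number of dense columns. Their bandwidth can be arbitrarily large under every ordering.

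We reduce this case to Theorem 6 by removing one shortest path at a time, a device also used for metric embeddings [1]. The reduction depends on two features of that theorem. It needs no spectral gap, which a submatrix or a Schur complement need not inherit. Its bounds are also polynomial in $b$, so they can absorb exponentially small truncation errors.

**Theorem 8** *There is an absolute constant $\gamma$ with the following property. If $\|A\|\le1$, the column graph of $A$ has pathwidth at most $p$, and $0<\rho\le1$, then $A$ has a $(\delta,\rho)$-revealing factorization with*

$$
\delta=(\rho/2)^{\gamma^p}.
$$

**Proof.** We use induction on $p$. If $p=0$, the columns are orthogonal, and we select those of norm greater than $\rho$.

Let $p\ge1$. Columns in different components of the graph are orthogonal, so we may assume that the graph is connected. Take a path decomposition with nonempty bags, and a shortest path from a vertex of the first bag to a vertex of the last. The bags that meet a connected subgraph form an interval, so this path meets every bag.

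Let $A_2$ consist of the columns on the path, in path order, and let $A_1$ consist of the others. The column graph of $A_1$ has pathwidth at most $p-1$. By induction, $A_1$ has a $(\delta_1,\rho/2)$-revealing set $S_1$, where

$$
\delta_1=(\rho/4)^{\gamma^{p-1}}\le\rho/4 .
$$

Let $F$ be the matrix of these selected columns, and let $\Pi$ be the orthogonal projector onto its range. Put

$$
B=(I-\Pi)A_2,\qquad\tilde B=(I-FF^*)^dA_2,\qquad d=\lceil c_1\delta_1^{-3}\rceil ,
$$

where the absolute constant $c_1\ge1$ is fixed below. Then $\|\tilde B\|\le1$ and

$$
\eta:=\|B-\tilde B\|\le(1-\delta_1^2)^d\le e^{-c_1/\delta_1}.
$$

An entry of $\tilde B^*\tilde B=A_2^*(I-FF^*)^{2d}A_2$ can be nonzero only if its two columns are within distance $2d+1$ in the column graph. On a shortest path, distance in the graph equals distance along the path. Hence $\tilde B^*\tilde B$ has half-bandwidth at most $b=2d+1\le5c_1\delta_1^{-3}$.

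Apply Theorem 6 to $\tilde B$ with threshold $\rho/4$, and call the resulting set $S_2$. By (9), there is an absolute constant $c_0$ such that

$$
N\le c_0(4b/\rho)^5\le c_0(5c_1)^5\delta_1^{-20}.
$$

Since $e^{-c_1/\delta_1}\le21!\,(\delta_1/c_1)^{21}$ and $\delta_1\le\rho/4$, we can fix $c_1$ so large that

$$
\eta\le\delta_2:=\frac{\rho/4}{450N}.
$$

It follows from (12) that $\sigma_{\min}(B_{S_2})\ge2\delta_2-\eta\ge\delta_2$. If we approximate the other columns of $B$ using the least-squares coefficients computed for $\tilde B$, the residual has norm at most

$$
\rho/4+\eta(1+300N)\le\rho/2 .
$$

Now take $S=S_1\cup S_2$. The range of $A_S$ is the orthogonal sum of the ranges of $F$ and $B_{S_2}$. The residuals of $A_1$ and $A_2$ each have norm at most $\rho/2$, so $\|R_{22}\|\le\rho$.

With $S_1$ ordered first, $R_{11}$ is block triangular. Its diagonal blocks have inverses of norm at most $1/\delta_1$ and $1/\delta_2$, and its off-diagonal block has norm at most $1$. Therefore

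$$
\sigma_{\min}(R_{11})\ge\delta_1\delta_2/3\ge\delta_1^{22}/c_2
$$

for an absolute constant $c_2\ge1$ that does not depend on $\gamma$. Since $(\rho/2)^{2\gamma^{p-1}}\le\delta_1\le1/4$, the induction closes with $\gamma=44+2\log_4c_2$. □

For such a factorization $\|R_{11}^{-1}R_{12}\|\le1/\delta$. The proof of Corollary 7 then gives (13) with $f=2/\delta$, again independently of $n$.

## 6 Limits of Size-Independent Bounds

We first show that the exponent in Theorem 8 must grow with $p$, even for trees. We use the following observation: if $c\notin S$, there is a vector $x$ supported on $S+c$ with $x_c=1$ and $\|Ax\|\le\|R_{22}\|$.

**Theorem 9** *Let $p\ge1$ and $0<\rho\le1/20$. There is a real matrix $A$ with $\|A\|\le1$, whose column graph is a tree of maximum degree at most $3$ and pathwidth at most $p$, such that*

$$
\|R_{22}\|\le\rho\quad\text{implies}\quad\sigma_{\min}(R_{11})\le(11\rho)^{p-1}
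$$

*for every choice of $S$.*

**Proof.** Let $\ell=\lfloor1/(25\rho^2)\rfloor\ge16$. Let $\mathcal T_0$ be a single vertex. To form $\mathcal T_p$, take a path of $\ell$ vertices, rooted at one end, and join each of its vertices to the root of a separate copy of $\mathcal T_{p-1}$.

The tree $\mathcal T_p$ has pathwidth at most $p$. Indeed, add each path vertex to all bags of its copy, and put the edges of the path between these decompositions.

Give the path level $0$, and increase the levels within the copies by one. Put $\psi_v=2^{-\mathrm{level}(v)}$. For each vertex $v$ with parent $u$, define a row of $A$ by

$$
(Ax)_v=\frac{\psi_v}{3}\Bigl(\frac{x_v}{\psi_v}-\frac{x_u}{\psi_u}\Bigr).
$$

The absolute row and column sums are below $1$, so $\|A\|\le1$. The column graph is $\mathcal T_p$.

Suppose that two columns $c$ and $c'$ are rejected, with $\psi_c\le\psi_{c'}$. Choose $x$ as in the observation, so that $x_c=1$ and $x_{c'}=0$. Summing along the path from $c$ to $c'$ gives

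$$
1\le3\sum_v\frac{\psi_c}{\psi_v}\,|(Ax)_v| ,
$$

where $v$ runs over the child endpoints of the edges of that path. Each such $v$ has $\psi_v\ge\psi_c$, and there are at most $2\ell$ of them at each level. Hence $\sum_v(\psi_c/\psi_v)^2\le8\ell/3$, and

$$
\|R_{22}\|\ge\|Ax\|\ge(24\ell)^{-1/2}>\rho .
$$

Thus, if $\|R_{22}\|\le\rho$, at most one column is rejected, and $S$ contains an entire copy of $\mathcal T_{p-1}$. Let $x=2\psi$ on this copy and $x=0$ elsewhere. Then $\|Ax\|=1/3$. The $\ell^{p-1}$ vertices of level $p$ in the copy give $\|x\|^2\ge(\ell/4)^{p-1}$. Since $4/\ell\le(11\rho)^2$, the theorem follows. □

Say that a class of graphs *admits size-independent RRQR factorizations* if the following holds. For every $\rho\in(0,1]$ there is a $\delta>0$ such that every $A$ with $\|A\|\le1$ and column graph in the class has a $(\delta,\rho)$-revealing factorization. A class is *minor-closed* if it is closed under deleting vertices and edges and under contracting edges.

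**Theorem 10** *A minor-closed class of graphs admits size-independent RRQR factorizations if and only if its members have bounded pathwidth. This holds for real and for complex matrices.*

**Proof.** Bounded pathwidth is sufficient by Theorem 8. Conversely, Robertson and Seymour [23] proved that, for every forest, the graphs that do not contain it as a minor have bounded pathwidth. A minor-closed class of unbounded pathwidth therefore contains every forest. For $\rho=1/20$, Theorem 9 then forces $\delta\le(11/20)^{p-1}$ for every $p$, which is impossible. □

We turn to the window length. A *rule of radius $h$* decides whether $j\in S$ from $j$ and the entries of $A^*A$ with both indices in $[j-h,j+h]$. Columns outside the matrix count as zero. The rule may also use random numbers, drawn independently of $A$. The algorithm of Figure 1 has radius $3N$, which is $O(\rho^{-2}\log^2(2/\rho))$ for fixed $b$.

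**Theorem 11** *Let $\delta,\rho>0$. Suppose that a rule of radius $h$ produces, with probability one, a $(\delta,\rho)$-revealing set for every $A$ with $\|A\|\le1$ and $A^*A$ tridiagonal. Then $h\ge1/(8\rho^2)-1$.*

**Proof.** For $1\le s<t$, let $A^{s,t}$ have the rows $(x_{i+1}-x_i)/2$ for $s\le i<t$. Its columns outside $[s,t]$ are zero, and its norm is at most $1$. There are countably many such matrices, so we can fix the random numbers in such a way that the rule is correct on all of them.

Let $\nu(s,t)$ be the number of rejected columns in $[s,t]$. These columns of $A^{s,t}$ sum to zero, so $\nu(s,t)\ge1$. If two rejected columns in $[s,t]$ are at distance $d$, the observation above gives

$$
\|R_{22}\|\ge\frac1{2\sqrt d}.\tag{14}
$$

Thus $\nu(s,t)=1$ whenever $t-s<1/(4\rho^2)$.

Replacing $s$ by $s+1$ can affect only the decisions in $[s-h,s+h+1]$. Replacing $t$ by $t+1$ can affect only those in $[t-h,t+h+1]$. If $t-s\ge2h+2$, these intervals are disjoint. Counting the selected columns, none of which is zero, we obtain

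$$
\nu(s,t+1)=\nu(s,t)+\nu(s+1,t+1)-\nu(s+1,t).
$$

Suppose that $2h+2<1/(4\rho^2)$. Then $\nu=1$ for $t-s=2h+1$ and for $t-s=2h+2$. By the recurrence, $\nu=1$ for all larger values of $t-s$ as well.

The set $S$ then contains a run of at least $(t-s)/2$ consecutive columns. The indicator vector of this run gives $\sigma_{\min}(R_{11})\le(t-s)^{-1/2}$, which is less than $\delta$ for large $t-s$. This is a contradiction. □

The same example limits $\delta$ for every algorithm, local or not. Let $\rho\le1/4$ and let $t$ be large. By (14), any $S$ with $\|R_{22}\|\le\rho$ for $A^{1,t}$ contains a run of $\ell\ge1/(4\rho^2)-1$ consecutive interior columns. Their smallest singular value is $\sin(\pi/(2\ell+2))\le2\pi\rho^2$. For fixed $b$, the best guaranteed $\delta$ therefore lies between the orders $\rho^3/\log^2(2/\rho)$ and $\rho^2$.

## 7 Conclusions

For a band matrix, the quality of an RRQR factorization need not depend on the size of the matrix, and the pivoting need not be global. Two block steps of local decisions attain bounds that are polynomial in the bandwidth and the reciprocal threshold. For fixed bandwidth, the window length is optimal up to a logarithmic factor. Size-independent bounds extend to column graphs of bounded pathwidth, and no minor-closed class of unbounded pathwidth admits them.

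Several questions remain. For fixed bandwidth we have not determined the exponent of $\rho$ in $\delta$, which lies between $2$ and $3$. For pathwidth $p$, our lower bound on that exponent is linear in $p$ and our upper bound is exponential. Theorem 10 does not decide the case of grids with a fixed stencil, since these do not form a minor-closed class. Finally, a practical method would need much smaller constants and a floating-point formulation that avoids $A^*A$.
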